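\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newenvironment{proof}{\noindent{\bf Proof:} }{\hfill$\Box$\medskip}

\title{A Simpler Hardness Proof for Weak Possible Winners in Weighted
Sequential Majority Voting with Incomplete Preferences and an Uncertain Agenda}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider elections decided by a tree of pairwise weighted majority votes,
where the agents have disclosed only part of their preferences and the tree
(the agenda) has not been chosen. Pini, Rossi, Venable and Walsh proved that,
with three or more candidates and weights written in binary, it is NP-complete
to decide whether a given candidate can still win, and that the same is true if
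the agenda has to be balanced. We give a simpler proof of both statements. The
numbers of a partitioning instance are used unchanged as weights, and we add a
single agent of weight one who discloses nothing. A partition is then read off
from the agents' first choices, without examining the agenda or any majority
margin. The same argument shows that it is NP-hard to tell whether all the
candidates can win or only two of them.
\end{abstract}

\section{Introduction}

A group of agents can choose among several options by comparing them two at a
time, discarding the loser of each majority vote until one option is left. It
is often useful to reason about such an election before all its details are
known. The agents may have answered only some questions about their
preferences, and the chair may not have announced the order of the comparisons.
An option which wins for some way of settling both matters is called a weak
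possible winner.

The main theorem of Pini, Rossi, Venable and Walsh \cite[Theorem~5]{prvw} says
that recognizing weak possible winners is NP-complete when votes are weighted
and there are at least three candidates. They extend it to balanced agendas
\cite[Theorem~7]{prvw}. Their reduction, from number partitioning, doubles the
given numbers and sets the pairwise margins with three fixed votes. To recover
a partition, they determine the agenda in which the distinguished candidate can
win and then analyze the matches played in it.

In this paper we show that the doubling, the fixed votes and this analysis can
all be avoided. We arrange that every agent, except one of weight $1$, has one
of two front-runners as first choice. A candidate ranked first by a majority
wins whatever the agenda. So an outsider can win only if these agents split
their weight evenly between the front-runners, and such a split is a partition.

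This gives both theorems for every number of candidates from three upwards.
The only outside result we use is the NP-completeness of number partitioning.
To cover the remaining complexity results of \cite{prvw}, we also recall the
standard polynomial test for Condorcet winners. The hardness proof does not
depend on it.

\section{Background}

\paragraph{Preferences and profiles.}
Let $\Omega$ be a set of $m$ candidates. In an \emph{incomplete weighted
profile} $P$, each agent has a positive integer weight, written in binary, and
declares a strict partial order on $\Omega$. We write $X>Y$ when $X$ is
preferred to $Y$. A \emph{completion} of $P$ extends each declared order to a
total order. As in \cite{prvw}, the total weight $W$ is odd. A \emph{majority}
is a set of agents of weight more than $W/2$. In a completion, $X$ \emph{beats}
$Y$ if a majority prefers $X$ to $Y$. Since $W$ is odd, there are no ties.

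\paragraph{Sequential majority voting.}
An \emph{agenda} is a rooted tree in which every internal node has two children
and the $m$ leaves are labelled bijectively with the candidates. At each
internal node the candidates coming from the two children play a match, and the
one that beats the other moves on. The candidate left at the root wins. In
particular, a candidate that beats all the other candidates of a subtree wins
that subtree. An agenda is \emph{balanced} if the depths of its leaves differ
by at most one. Balanced agendas exist for every $m$.

\paragraph{Number partitioning.}
An instance consists of positive integers $k_1,\dots,k_n$, written in binary,
with $n\ge 1$ and with even sum $2k$. The question is whether there is a
\emph{partition}, that is, a division of the numbers into two groups of sum $k$
each. This problem is NP-complete \cite{karp}.

\section{Possible and Condorcet winners}

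We use the following notions from \cite{prvw}.

\begin{definition}
Given an incomplete weighted profile $P$, we call a candidate
\begin{itemize}
\item a \emph{weak possible winner} if it wins some agenda in some completion
of $P$;
\item a \emph{weak Condorcet winner} if, in some completion of $P$, it wins all
agendas;
\item a \emph{strong Condorcet winner} if, in all completions of $P$, it wins
all agendas.
\end{itemize}
The sets of such candidates are $WP(P)$, $WC(P)$ and $SC(P)$. Allowing only
balanced agendas gives their \emph{fair} versions $FWP(P)$, $FWC(P)$ and
$FSC(P)$.
\end{definition}

The next example contains the idea of the reduction.

\begin{example}
Let $\Omega=\{A,B,C\}$. Three agents declare only $A>B$, and a fourth, of
weight $1$, declares nothing.

Suppose the first three have weights $2,2,2$. None of them can rank $B$ first,
so two of them have the same first choice, $A$ or $C$. This candidate is ranked
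first by weight at least $4$ out of $7$, and $B\notin WP(P)$.

Suppose instead that their weights are $1,2,3$. Let the first two vote $A>B>C$,
the third $C>A>B$, and the fourth $B>C>A$. Then $C$ can eliminate $A$ and lose
the final to $B$, so $B\in WP(P)$.
\end{example}

\section{Complexity of determining winners}

We begin with the tractable notions. Neither the following statement
\cite[Theorem~4]{prvw} nor the test used to prove it is new; see
\cite{kl,walsh}.

\begin{theorem}\label{easy}
The sets $WC(P)$ and $SC(P)$ of an incomplete weighted profile $P$ can be found
in polynomial time.
\end{theorem}

\begin{proof}
In a completion, a candidate $X$ that beats all the others wins every agenda.
If some $Y$ beats $X$, then $X$ loses a balanced agenda in which $X$ and $Y$
are sibling leaves.

Any declared order can be completed by listing first the candidates declared
above $X$, then $X$, then the rest, respecting the declared order within each
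block. This settles all the open comparisons involving $X$ in favor of $X$.
Symmetrically, they can all be settled against $X$. Let $d(X,Y)$ be the weight
of the agents who declare $X>Y$. Then $X\in WC(P)$ iff $d(Y,X)<W/2$ for all
$Y\ne X$, and $X\in SC(P)$ iff $d(X,Y)>W/2$ for all $Y\ne X$.
\end{proof}

We now come to the main theorem.

\begin{theorem}\label{main}
It is NP-complete to decide, for an incomplete weighted profile $P$ and a
candidate $B$, whether $B\in WP(P)$. This holds for every fixed number $m\ge 3$
of candidates, and also when $m$ is part of the input.
\end{theorem}

\begin{proof}
A completion and an agenda can be guessed and checked in polynomial time, so
the problem is in NP.

Take a partitioning instance $k_1,\dots,k_n$ with sum $2k$, and three distinct
candidates $A,B,C\in\Omega$. Let $P$ consist of the following agents:
\begin{itemize}
\item for $1\le i\le n$, agent $i$ has weight $k_i$ and declares just that
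$A>X$ for all $X\notin\{A,C\}$;
\item agent $0$ has weight $1$ and declares nothing.
\end{itemize}
The total weight is $2k+1$, so a majority means weight at least $k+1$. We claim
that $B\in WP(P)$ iff there is a partition.

($\Rightarrow$) Take a completion in which $B$ wins some agenda. Each of the
agents $1,\dots,n$ ranks $A$ or $C$ first, which divides them into two groups.
Neither group is a majority, since its first choice would then win every
agenda. So both groups have weight at most $k$, and hence exactly $k$.

($\Leftarrow$) Given a partition, complete $P$ as follows, with any further
candidates ranked last:
\[
\begin{array}{lll}
\mbox{first group}  & \mbox{(weight $k$):} & A>B>C,\\
\mbox{second group} & \mbox{(weight $k$):} & C>A>B,\\
\mbox{agent $0$}    & \mbox{(weight $1$):} & B>C>A.
\end{array}
\]
Any two rows form a majority. Thus $C$ beats $A$, $B$ beats $C$, and all three
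beat every further candidate. Take any agenda with $A$ and $C$ on one side of
the root and $B$ on the other. Then $C$ and $B$ win their sides, and $B$ wins
the final.
\end{proof}

Notice that the one auxiliary agent cannot be dispensed with. If all the agents
of a profile of odd total weight made the declaration of agents $1,\dots,n$,
then in every completion $A$ or $C$ would be ranked first by a majority, and
$B$ could never win.

\section{Fair possible and Condorcet winners}

The proofs above already cover balanced agendas, and so give Theorems~6 and~7
of \cite{prvw}.

\begin{theorem}
Every incomplete weighted profile $P$ satisfies $FWC(P)=WC(P)$ and
$FSC(P)=SC(P)$. Hence these sets can be found in polynomial time.
\end{theorem}

\begin{proof}
By the first paragraph of the proof of Theorem~\ref{easy}, winning all agendas
and winning all balanced agendas are both equivalent to beating all other
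candidates.
\end{proof}

\begin{theorem}\label{fair}
It is NP-complete to decide, for an incomplete weighted profile $P$ and a
candidate $B$, whether $B\in FWP(P)$. This holds for every fixed $m\ge 3$, and
also when $m$ is part of the input.
\end{theorem}

\begin{proof}
Balance can be checked in polynomial time, so the problem is in NP. In the
proof of Theorem~\ref{main}, direction ($\Rightarrow$) applies to all agendas.
The agenda in direction ($\Leftarrow$) can be taken balanced, because any
binary tree with $m\ge3$ leaves has at least two leaves on one side of the root
and at least one on the other.
\end{proof}

The profile we constructed treats all the candidates outside $\{A,C\}$ alike.
This yields a stronger statement.

\begin{corollary}\label{gap}
For every fixed $m\ge 3$, it is NP-hard to distinguish incomplete weighted
profiles with $WP(P)=FWP(P)=\Omega$ from those in which $WP(P)=FWP(P)$ has
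exactly two elements.
\end{corollary}

\begin{proof}
Consider the profile $P$ in the proof of Theorem~\ref{main}. All its agents can
rank $A$ first, and all can rank $C$ first, so
$\{A,C\}\subseteq FWP(P)\subseteq WP(P)$. Any other candidate can play the role
of $B$. It therefore lies in both sets if there is a partition, and in neither
otherwise.
\end{proof}

\section{Related work}

The closest work is \cite{prvw}, and our reduction is a simplification of the
one given there. That reduction has a vote $A>B$ of weight $2k_i$ for each
number, together with fixed votes $B>C>A$, $B>A>C$ and $C>B>A$ of weights $1$,
$2k-1$ and $2k-1$. We take from it the use of number partitioning, the partial
vote $A>B$, and the three cyclic orders in direction ($\Leftarrow$). Our proof
differs in three ways.
\begin{itemize}
\item There are no fixed votes and no scaling, and hence no initial margins to
compute and then offset.
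\item Direction ($\Rightarrow$) counts first choices only. In \cite{prvw} one
shows that $A$ must beat $B$, deduces the agenda, derives an inequality from
each of its two matches, and combines the inequalities by transitivity.
\item As this direction never looks at the agenda, it need not be revisited
when there are further candidates or when the agenda must be balanced.
\end{itemize}

Walsh \cite[Theorem~8]{walsh} uses the construction of \cite{prvw}, up to
renaming candidates, for manipulation under a fixed agenda. His reduction for
the Copeland rule \cite[Theorem~9]{walsh} anticipates two features of ours: the
numbers are not scaled, and a third candidate wins exactly when the other two
are level. It uses two fixed votes of weight $k$ and depends on tied matches,
which cannot occur when the total weight is odd.

Weighted voting trees with incomplete preferences are studied further in the
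journal articles \cite{lang,aij}. We have not examined the proofs in those
articles, and the detailed comparison above is with \cite{prvw} and
\cite{walsh}. Bredereck {\it et al.}\ \cite{bcnw} reduce number partitioning to
the weighted possible winner problem for a different sequential rule, the
successive procedure.

Encoding a partitioning instance in the weights of an election with few
candidates goes back to Conitzer and Sandholm \cite{cs}. Possible winners of
incomplete profiles were introduced by Konczak and Lang \cite{kl}.
Corollary~\ref{gap} is in the spirit of \cite{ijcai}, where the set of possible
winners of the STV rule is shown to be hard to approximate.

\section{Conclusions}

We have reproved that, for weighted sequential majority voting with at least
three candidates and weights in binary, recognizing weak possible winners is
NP-complete, with or without the restriction to balanced agendas. The proof
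rests on two facts:
\begin{itemize}
\item if the agents $1,\dots,n$ split their weight unevenly between the two
front-runners, then one front-runner wins every agenda;
\item if they can split it evenly, then one agent of weight $1$ is enough to
create a majority cycle from which an outsider wins.
\end{itemize}
The first fact uses only that a candidate ranked first by a majority is
elected. The same profile may therefore be useful for other voting rules with
this property.

\begin{thebibliography}{9}

\bibitem{bcnw}
R.~Bredereck, J.~Chen, R.~Niedermeier and T.~Walsh.
Parliamentary voting procedures: Agenda control, manipulation, and uncertainty.
arXiv:1509.02424, 2015.

\bibitem{cs}
V.~Conitzer and T.~Sandholm.
Complexity of manipulating elections with few candidates.
In {\it Proc.\ AAAI-02}, 314--319, 2002.

\bibitem{karp}
R.~M. Karp.
Reducibility among combinatorial problems.
In {\it Complexity of Computer Computations}, 85--103. Plenum, 1972.

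\bibitem{kl}
K.~Konczak and J.~Lang.
Voting procedures with incomplete preferences.
In {\it Proc.\ IJCAI-05 Multidisciplinary Workshop on Advances in Preference
Handling}, 2005.

\bibitem{lang}
J.~Lang, M.~S. Pini, F.~Rossi, D.~Salvagnin, K.~B. Venable and T.~Walsh.
Winner determination in voting trees with incomplete preferences and weighted
votes.
{\it Autonomous Agents and Multi-Agent Systems} 25(1):130--157, 2012.

\bibitem{ijcai}
M.~S. Pini, F.~Rossi, K.~B. Venable and T.~Walsh.
Incompleteness and incomparability in preference aggregation.
In {\it Proc.\ IJCAI-07}, 2007.

\bibitem{prvw}
M.~S. Pini, F.~Rossi, K.~B. Venable and T.~Walsh.
Dealing with incomplete agents' preferences and an uncertain agenda in group
decision making via sequential majority voting.
arXiv:0909.4441, 2009.

\bibitem{aij}
M.~S. Pini, F.~Rossi, K.~B. Venable and T.~Walsh.
Incompleteness and incomparability in preference aggregation: Complexity
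results.
{\it Artificial Intelligence} 175:1272--1289, 2011.

\bibitem{walsh}
T.~Walsh.
Complexity of terminating preference elicitation.
In {\it Proc.\ AAMAS-08}, 2008. arXiv:0903.1137.

\end{thebibliography}

\end{document}
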